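# Conditions for Almost Global Convergence of the Invariant EKF in Landmark–Inertial Odometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant extended Kalman filter (IEKF) is widely used in inertial odometry, but its known stability guarantees are local. Almost global guarantees have been obtained by replacing it with specially designed observers. This paper proves such guarantees for the filter itself. The setting is continuous time, with a bias-free inertial measurement unit (IMU) and noise-free relative-position measurements of a fixed set of unknown landmarks.

For constant isotropic weights satisfying one explicit inequality, the observable error is almost globally asymptotically stable, for every motion and every positive-definite initial covariance. The inequality always holds once there are enough landmarks. For the usual estimate-dependent tuning, we assume isotropic sensor weights, a positive landmark weight, bounded motion and a sufficiently small gyroscope weight. The filter then converges from almost every initial estimate and covariance within prescribed bounds on the translational errors and the covariance, with no restriction on attitude. Finally, constant anisotropic weights can trap the filter in a permanent spin, from an open set of initial errors.

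## I. Introduction

Designers of inertial odometry systems choose between two kinds of guarantee. The IEKF computes all its gains from a noise model and respects the unobservable directions, but it is only known to converge from small errors [2]. Geometric observers converge from almost every initial error, but they use a different correction.

Boughellaba, Tayebi, Forbes and Berkane [1] describe this choice for visual–inertial odometry (VIO). They add gravity to the state, obtain an exactly linear translational error, and cascade it with a constant-gain attitude observer. They regard the loss of the Kalman attitude gain as the price of almost global stability. Their simulations, however, show an IEKF with relative-position measurements recovering from an attitude error of 175°, and attaining a smaller velocity error under noise. This raises the question of whether the price has to be paid.

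We show that, for relative-position measurements, it often does not. Throughout, measurements are continuous and noise-free, the IMU is bias-free, and the landmark set is fixed.

1. With constant isotropic weights satisfying inequality (19), the unmodified IEKF is almost globally asymptotically stable (Theorem 1). The noise levels of [1] satisfy (19) by a factor of more than 100 with a single landmark.
2. With the usual adjoint tuning, a positive landmark weight and bounded motion, a small enough gyroscope weight gives convergence from almost every initial estimate and covariance in a prescribed bounded set, which contains all attitudes (Theorem 2).
3. Isotropy cannot simply be dropped. Some constant positive-definite weights make the IEKF fail from an open set of initial errors (Theorem 3).

The auxiliary gravity state of [1] is used here for analysis only. With it, the IEKF error obeys a linear equation plus a rigid rotation. Removing the rotation leaves, in steady state, a scalar linear filter in feedback with a flow on the sphere. We prove a global convergence criterion for such loops and verify it for the Kalman gains.

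## II. Related Work

### A. Invariant filtering

The continuous-time IEKF is developed in [3]. Barrau and Bonnabel [2] proved local asymptotic stability for group-affine systems with sampled measurements, treating the noise covariances as design matrices. Consistency properties for SLAM and navigation are studied in [4]–[6]. The model considered below also describes contact-aided odometry of legged robots [7]. Recent work improves the correction by iterating it [8], [9]. We know of no earlier almost global convergence theorem for the IEKF in landmark–inertial odometry.

### B. Observers with almost global guarantees

Auxiliary states are used to separate translation from attitude in [10] for known landmarks and in [1] for unknown ones. Later designs reduce the observer order [11], [12] or use synchronous error dynamics [13]. Several of these cover monocular bearings, which we do not treat. None of them is the IEKF.

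The closest analysis is that of Hua, Martin and Hamel [14]; see also [15]. They prove almost global stability of a coupled, constant-gain, velocity-aided observer by a Lyapunov argument under a gain inequality. Our loop has one more integrator, and its gains come from a Riccati equation. Our criterion also covers the gains excluded by their inequality (Remark 1). Its proof uses the monotonicity inequality behind the multipliers of Zames and Falb [16].

Section III collects notation and Riccati facts, and Section IV defines the filter. Section V states the results, Section VI evaluates the tuning condition, and Section VII concludes. Complete proofs are in the appendices.

## III. Preliminaries

### A. Notations

We write $[x]_\times y=x\times y$ and $\pi(x)=I_3-xx^\top/\|x\|^2$. With $g$ the gravity vector, the horizontal part of $x$ is $x_h=\pi(g)x$ and its vertical coordinate is $x_3=g^\top x/\|g\|$. Rotations and cross products act blockwise on stacked three-vectors. A matrix $N$ acting on such a stack means $N\otimes I_3$. Derivatives of norms are upper right derivatives. Positive constants $c,\alpha$ may change between lines.

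If $N$ is Hurwitz, let $MN+N^\top M=-I$ and $\|z\|_M^2=z^\top(M\otimes I_3)z$. We call this the *Lyapunov norm* of $N$. Since $M\otimes[\Omega]_\times$ is skew-symmetric, a term $\Omega\times z$ in $\dot z$ does not affect the derivative of $\|z\|_M$, however large $\Omega$ is.

### B. Continuous Riccati equation

We use three facts about the positive-semidefinite solutions of

$$\dot P=AP+PA^\top+V-PC^\top CP. \tag{1}$$

**(R1)** Let $P'$ solve (1) with $V'$ in place of $V$, and let $\kappa\ge1$. If $V'\preceq\kappa V$ on an interval and $P'\preceq\kappa P$ initially, then $P'\preceq\kappa P$ on that interval. This is the comparison theorem [17], since $\kappa P$ is a supersolution.

**(R2)** Let the coefficients be constant, with $(A,C)$ observable and $(A,V^{1/2})$ controllable. Every solution converges to the unique positive-definite equilibrium $\bar P$, and $A-\bar PC^\top C$ is Hurwitz [17].

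**(R3)** If $P\succ0$ and $\dot x=(A-PC^\top C)x+f$, then differentiation gives

$$\frac{d}{dt}\,x^\top P^{-1}x=-\|Cx\|^2-x^\top P^{-1}VP^{-1}x+2x^\top P^{-1}f. \tag{2}$$

## IV. Problem Statement

### A. System and measurements

A rigid body with attitude $R\in\mathbb{SO}(3)$, velocity $v$ and position $p$ observes $n\ge1$ unknown landmarks $p_i$:

$$\dot R=R[\omega]_\times,\quad \dot v=g+Ra,\quad \dot p=v,\quad \dot p_i=0,\qquad y_i=R^\top(p_i-p). \tag{3}$$

The IMU signals $\omega$ and $a$ are continuous, and $g\neq0$ is known.

### B. The invariant EKF

Let $r$ stack the innovations $r_i=\hat Ry_i-(\hat p_i-\hat p)$. The right-invariant EKF for $\hat X=(\hat R,\hat v,\hat p,\hat p_1,\dots,\hat p_n)\in\mathbb{SE}_{2+n}(3)$ is

$$\begin{aligned}
\dot{\hat R}&=\hat R[\omega]_\times+[\Omega]_\times\hat R, & \dot{\hat v}&=g+\hat Ra+\Omega\times\hat v+\delta_v,\\
\dot{\hat p}&=\hat v+\Omega\times\hat p+\delta_p, & \dot{\hat p}_i&=\Omega\times\hat p_i+\delta_i,
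\end{aligned} \tag{4}$$

$$(\Omega,\delta_v,\delta_p,\delta_1,\dots,\delta_n)=-q_y^{-1}\mathbf P\mathbf C^\top r, \tag{5}$$

$$\dot{\mathbf P}=\mathbf A\mathbf P+\mathbf P\mathbf A^\top+\mathbf V-q_y^{-1}\mathbf P\mathbf C^\top\mathbf C\mathbf P,\qquad \mathbf P(0)\succ0. \tag{6}$$

On a Lie-algebra vector $x=(\theta,x_v,x_p,x_{p_1},\dots,x_{p_n})$, the matrices act by $\mathbf Ax=(0,g\times\theta,x_v,0,\dots,0)$ and $\mathbf Cx=(x_p-x_{p_i})_{i\le n}$.

Take scalar weights $q_R,q_v,q_y>0$ and $q_p,q_\ell\ge0$, and set

$$\begin{aligned}
\mathbf V&=\operatorname{diag}(0_3,q_vI_3,q_pI_3,q_\ell I_{3n})+q_R\mathbf G\mathbf G^\top,\\
\mathbf G&=\operatorname{col}\big(I_3,\chi[\hat v]_\times,\chi[\hat p]_\times,\chi[\hat p_1]_\times,\dots,\chi[\hat p_n]_\times\big).
\end{aligned} \tag{7}$$

We consider three choices of $\chi$.

- *Constant tuning:* $\chi=0$, so $\mathbf V=\mathbf V_0:=\operatorname{diag}(q_RI_3,q_vI_3,q_pI_3,q_\ell I_{3n})$.
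- *Adjoint tuning:* $\chi=1$, so $\mathbf V=\operatorname{Ad}_{\hat X}\mathbf V_0\operatorname{Ad}_{\hat X}^\top$. This is the usual model of isotropic body-frame noise [2], [7].
- *Clipped adjoint tuning:* $\chi=\min\{1,L/\ell\}$, where $L>0$ and $\ell^2=\|\hat v\|^2+\frac1n\sum_i\|\hat p-\hat p_i\|^2$.

### C. Objective

Define $\tilde R=\hat RR^\top$, $\gamma=\tilde Rg$ and $\tilde v=\hat v-\tilde Rv$. Yaw and absolute position cannot be observed, so we say that the filter *converges* if

$$(\gamma,\tilde v,r)\to(g,0,0). \tag{8}$$

Equivalently, the errors in body-frame gravity, velocity and landmark positions tend to zero. This equilibrium is *almost globally asymptotically stable* (AGAS) if it is stable and attracts all initial errors outside a set of measure zero.

## V. Stability Analysis

### A. Closed-loop error system

Define

$$q_0=\frac{q_\ell}{q_y},\qquad q_1=\frac{q_\ell+nq_p}{q_y},\qquad q_2=\frac{nq_v}{q_y},\qquad q_3=\frac{n\|g\|^2q_R}{q_y}. \tag{9}$$

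These numbers do not depend on the unit of length. In the analysis we choose that unit so that $\|g\|=1$.

Let $U$ be an orthogonal $n\times n$ matrix with first row $\mathbf 1^\top/\sqrt n$, and put $(\rho,\zeta)=Ur/\sqrt n$. Thus $\rho\in\mathbb R^3$ is the mean innovation and $\zeta\in\mathbb R^{3(n-1)}$ contains differences of innovations. Set

$$z=(\rho,\tilde v,\zeta),\qquad Fz=(\tilde v,0,0),\qquad Bx=(0,x,0),\qquad Cz=(\rho,\zeta).$$

Use the same coordinates on the Lie algebra, and split $\theta$ into the tilt $\tau=g\times\theta\in g^\perp$ and the yaw $\psi=g^\top\theta$. Let $P$ be the $(z,\tau)$ block of $(n/q_y)\mathbf P$, and let $P_\psi$ be its cross block with $\psi$. Define $V,V_\psi$ in the same way from $\mathbf V$. Yaw and absolute position affect neither the linearized $(z,\tau)$ dynamics nor the output. Hence

$$\dot P=AP+PA^\top+V-PC^\top CP,\qquad \dot P_\psi=(A-PC^\top C)P_\psi+V_\psi, \tag{10}$$

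where $A(z,\tau)=(Fz+B\tau,0)$ and $C$ is extended by zero on $\tau$. Write $K=PC^\top=\operatorname{col}(K_z,K_\tau)$ and $K_\psi=P_\psi^\top C^\top$.

Since $r_i=(\hat p-\tilde Rp)-(\hat p_i-\tilde Rp_i)$, equations (3)–(5) give $\dot{\tilde R}=[\Omega]_\times\tilde R$ and

$$\dot z=Fz+B(g-\gamma)-K_zCz+\Omega\times z,\qquad \dot\gamma=\Omega\times\gamma, \tag{11}$$

$$\Omega=g\times K_\tau Cz-(K_\psi Cz)\,g,\qquad \Omega\times g=K_\tau Cz. \tag{12}$$

The gravity error $\xi=g-\gamma$ satisfies $\dot\xi=-K_\tau Cz+\Omega\times\xi$. So $(z,\xi)$ obeys a linear error equation of the type found in [1], plus a rotation of all its blocks.

For the constant and clipped tunings, $V$ and $V_\psi$ are bounded and the rotation preserves $\|z\|$. Thus (10)–(12) have no finite escape time. The remaining filter variables follow from linear equations and quadratures.

### B. Constant tuning

**Lemma 1.** *With the constant tuning, $P$ converges and $K_\psi\to0$. There are positive numbers $l_1,l_2,k_1,k_2,k_3$ with*

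$$l_1^2-2l_2=k_1^2-2k_2=q_1,\qquad l_2^2=k_2^2-2k_1k_3=q_2,\qquad k_3^2=q_3, \tag{13}$$

*such that $s^3+k_1s^2+k_2s+k_3$ is Hurwitz and the limiting gains are*

$$K_zCz=\big(k_1\rho_h+l_1\rho_3g,\ k_2\rho_h+l_2\rho_3g,\ \sqrt{q_0}\,\zeta\big),\qquad K_\tau Cz=k_3\rho_h. \tag{14}$$

*The block of $P$ coupling $\zeta$ to $(\rho,\tilde v,\tau)$ decays exponentially, and $P_{\zeta\zeta}\succeq I/(t+t_0)$ for some $t_0>0$.*

*Proof sketch.* The solution is enclosed between two solutions that split into integrator chains. See Appendix A. ∎

Put $w=(\rho,\tilde v)$, $m=(k_1-l_1,\,k_2-l_2)/k_3$ and $F_l=\begin{bmatrix}-l_1&1\\-l_2&0\end{bmatrix}$. With the gains (14), system (11) contains the autonomous subsystem

$$\dot w=F_lw+(0,g-\gamma)-k_3\,m\otimes\rho_h+\Omega\times w,\qquad \dot\gamma=\Omega\times\gamma,\qquad \Omega=k_3\,g\times\rho. \tag{15}$$

It has the equilibria $E_+$, where $(w,\gamma)=(0,g)$, and $E_-$, where $w=(2g/l_2,\,2l_1g/l_2)$ and $\gamma=-g$.

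Consider a solution of (15) that is bounded on $\mathbb R$. Choose a solution of $\dot{\tilde R}=[\Omega]_\times\tilde R$ with $\tilde Rg=\gamma$, and set

$$u=\tilde R^\top g,\qquad W=\tilde R^\top w,\qquad \eta=k_3\tilde R^\top\rho.$$

Then $\dot u=-\pi(u)\eta$ and $\dot W=F_lW+(0,u-g)+m\otimes\dot u$. Since $F_l$ is Hurwitz, $W-m\otimes(u-g)$ is the unique bounded response of a stable linear system to $u-g$. Therefore $\eta=\mathcal H(u-g)$, where the causal filter $\mathcal H$ has transfer function

$$H(s)=\frac{(k_1-l_1)s^2+(k_2-l_2)s+k_3}{s^2+l_1s+l_2}. \tag{16}$$

The limiting dynamics thus reduce to one equation on the sphere:

$$\dot u=-\pi(u)\,\mathcal H(u-g). \tag{17}$$

**Lemma 2.** *Let $(\mathcal Hx)(t)=d\,x(t)+\int_0^\infty h(t')x(t-t')\,dt'$, with a real, exponentially decaying kernel $h$ and transfer function $H$. Let $h^+$ and $h^-$ be the $L^1$ norms of the positive and negative parts of $h$. Suppose that*

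$$\inf_{\varpi\in\mathbb R}\operatorname{Re}H(j\varpi)>0,\qquad d>3h^-. \tag{18}$$

*Then every solution $u:\mathbb R\to\mathbb S^2$ of (17) either tends to $g$ as $t\to\infty$ or is identically $-g$.*

*Proof sketch.* The equator can only be crossed towards $g$. In each hemisphere, integrating the derivative of $\ln|u_3|$ bounds the energy of $u_h$. See Appendix B. ∎

**Remark 1.** The tilt error of the coupled observer of [14], as recalled in [15], also has the form (17), with $H(s)=(k_2^vs+k_1^r\|g\|)/(s+k_1^v)$. Its gain condition $k_1^r\|g\|\le k_1^vk_2^v$ says that $h\le0$. Condition (18) holds for all the remaining positive gains.

**Lemma 3.** *The transfer function (16) satisfies (18) whenever*

$$q_3\le64\,\big(q_1+2\sqrt{q_2}\big)^3. \tag{19}$$

*Proof sketch.* After a change of time unit, (13) leaves two free parameters, and both quantities in (18) can be bounded explicitly. See Appendix C. ∎

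These lemmas lead to the main result.

**Theorem 1.** *Consider the IEKF (4)–(6) with the constant tuning, and assume (19). For every motion (3) and every $\mathbf P(0)\succ0$, the equilibrium $(\gamma,\tilde v,r)=(g,0,0)$ is AGAS. Along each convergent solution, $\gamma-g$, $\tilde v$ and the mean innovation decay exponentially. The full innovation decays exponentially if $q_\ell>0$, and is $O(1/t)$ if $q_\ell=0$.*

*Proof sketch.* All solutions are bounded, and their limit sets consist of bounded complete solutions of (15). Lemmas 2 and 3 then force convergence to $E_+$ or $E_-$. The latter attracts only a null set. See Appendix D. ∎

**Remark 2.** Inequality (19) is equivalent to $k_3^{1/3}\le2l_1$, which compares the tilt bandwidth with the vertical position gain. Whatever $q_p$ and $q_\ell$ are, it holds if

$$n\ \ge\ \frac{\|g\|^4q_R^2\,q_y}{2^{18}\,q_v^3}.$$

Every constant tuning is therefore AGAS with enough landmarks.

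### C. Adjoint tuning

With the adjoint tuning, the Riccati equation depends on the estimate and the gains need not converge.

**Theorem 2.** *Fix $n$, weights $q_v,q_\ell,q_y>0$ and $q_p\ge0$, and a bound $b>0$. Consider motions with $\|v(t)\|\le b$ and $\|p(t)-p_i\|\le b$ for all $t$ and $i$.*

*(i) For each $L>0$ there is $q^*>0$ with the following property. For $0<q_R\le q^*$ and each such motion, the IEKF with the clipped adjoint tuning converges exponentially for almost every $(\hat X(0),\mathbf P(0))$.*

*(ii) There is $q^*>0$ with the following property. For $0<q_R\le q^*$ and each such motion, the IEKF with the adjoint tuning converges exponentially for almost every $(\hat X(0),\mathbf P(0))$ satisfying $\|\tilde v(0)\|,\|r_i(0)\|,\|\mathbf P(0)\|\le b$.*

*Proof sketch.* With $\varepsilon=\sqrt{q_3}$, the tilt gain is eventually of order $\varepsilon$, while its dependence on the estimate is $O(\varepsilon^{3/2})$. A nonconvergent solution must therefore stay near $\gamma=-g$. Two such solutions differing initially by a tilt would separate exponentially. See Appendix E. ∎

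### D. Failure with anisotropic weights

The next result shows that invariance and observability do not by themselves give almost global convergence.

**Theorem 3.** *Fix $n$ and positive weights $q_R,q_v,q_p,q_\ell,q_y$. Let $D_\mu=I_3-(1-\mu)\pi(g)$, and use in (6) the constant positive-definite matrix*

$$\mathbf V=\operatorname{diag}\big(\mu^2q_RI_3,\ q_vD_\mu,\ q_pD_\mu,\ I_n\otimes q_\ell D_\mu\big).$$

*For every sufficiently small $\mu>0$ and every $\mathbf P(0)\succ0$, there is a nonempty open set of initial errors from which*

$$\liminf_{t\to\infty}\|\tilde v\|>0,\qquad \liminf_{t\to\infty}\|\Omega\|>0.$$

*Proof sketch.* After scaling, (15) is a small perturbation of a system with an attracting circle of equilibria on which $\Omega\ne0$. See Appendix F. ∎

For small $\mu$, the horizontal weights and the vertical weights each satisfy (19) with attitude weight $\mu^2q_R$. The failure comes from their mismatch.

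## VI. Numerical Example

The simulations of [1] use standard deviations of 0.0024 rad/s and 0.0283 m/s² at 200 Hz, and 0.05 m at 20 Hz. The corresponding noise densities, in SI units, are

$$q_R=2.88\times10^{-8},\qquad q_v\approx4.0\times10^{-6},\qquad q_y=1.25\times10^{-4}.$$

Take $q_p=q_\ell=0$, the least favorable choice in (19). With one landmark, the two sides of (19) are about 0.022 and 2.9. With 50 landmarks, the right side is more than 900 times the left.

Theorem 1 therefore applies to the constant tuning built from these densities. This agrees with the recovery observed in [1], although that simulation uses sampled measurements and changing landmarks, which our theorems do not cover.

## VII. Conclusions

For continuous, noise-free relative-position measurements of fixed landmarks and a bias-free IMU, almost global stability does not require giving up the Kalman attitude gain. The IEKF has this property for constant isotropic weights satisfying (19). Under the bounds of Theorem 2, the adjoint tuning also converges from almost every initialization. Anisotropic weights can destroy the property.

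We have not determined whether (19) can be removed for isotropic weights. The threshold in Theorem 2 is not explicit, and that theorem excludes $q_\ell=0$. Sampled corrections, IMU biases and bearing measurements remain open.

## Appendix A. Proof of Lemma 1

Enclose $P(0)$ between two positive multiples of the identity. The two corresponding solutions of (10) split into:

- two horizontal triple integrators, with weights $(q_1,q_2,q_3)$;
- one vertical double integrator, with weights $(q_1,q_2)$;
- scalar equations $\dot x=q_0-x^2$ for the components of $\zeta$.

The scalar solutions tend to $\sqrt{q_0}$ and are at least $1/(t+t_0)$. Fact (R2) applies to the chains because $q_2,q_3>0$. Both solutions thus have the same limit $\bar P$, and (R1) gives $P\to\bar P$ and the bound on $P_{\zeta\zeta}$. Solving the algebraic equations entry by entry gives (13), (14) and the blocks

$$\begin{bmatrix}k_1&k_2&k_3\\k_2&k_1k_2-k_3&k_1k_3\\k_3&k_1k_3&k_2k_3\end{bmatrix},\qquad \begin{bmatrix}l_1&l_2\\l_2&l_1l_2\end{bmatrix},\qquad \sqrt{q_0}. \tag{20}$$

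Let the index $o$ denote $(\rho,\tilde v,\tau)$. The matrix $N(t)=A_o-P_{oo}C_o^\top C_o$ has a Hurwitz limit, and

$$\dot P_{o\zeta}=N(t)P_{o\zeta}-P_{o\zeta}P_{\zeta\zeta}.$$

The linear operator on the right also has a Hurwitz limit, so $P_{o\zeta}$ decays exponentially.

Since $V_\psi=0$, (2) shows that $P_\psi$ is bounded. Its blocks satisfy

$$\dot P_{o\psi}=N(t)P_{o\psi}+O(e^{-\alpha t}),\qquad \frac d{dt}\|P_{\zeta\psi}\|\le-\frac{\|P_{\zeta\psi}\|}{t+t_0}+O(e^{-\alpha t}).$$

Both tend to zero. ∎

## Appendix B. Proof of Lemma 2

Let $x=1-u_3\in[0,2]$. The vertical component of (17) is

$$\dot u_3=(1-u_3^2)\,\mathcal Hx+u_3\,u_h^\top\mathcal Hu_h. \tag{21}$$

We have $\mathcal Hx\ge d(1-u_3)-2h^-$ and $|u_h^\top\mathcal Hu_h|\le d+h^++h^-$. Since $d>2h^-$, there is $\delta>0$ such that $\dot u_3\ge\delta$ whenever $|u_3|\le\delta$. Hence either $u_3\ge\delta$ for all large $t$, or $u_3\le-\delta$ on all of $\mathbb R$. In both cases we use

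$$\frac d{dt}\ln|u_3|=\frac{\|u_h\|^2}{u_3}\,\mathcal Hx+u_h^\top\mathcal Hu_h. \tag{22}$$

When integrating over a bounded interval $I$, we may replace the inputs of $\mathcal H$ by their restrictions to $I$, extended by zero. This changes the integral by $O(1)$, uniformly in $I$, because the signals are bounded and $\int_0^\infty t|h(t)|\,dt<\infty$.

*Upper hemisphere.* Suppose $u_3\ge\delta$ on $[t_1,\infty)$, and let $I=[t_1,t_2]$. Then $\|u_h\|^2/u_3=\phi(x)$, where $\phi(x)=(1-x)^{-1}-(1-x)$ is increasing on $[0,1)$ and $\phi(0)=0$.

Let $\Phi$ be the convex primitive of $\phi$ with $\Phi(0)=0$, and let $\bar x$ be the truncation of $x$ to $I$. Convexity gives

$$\phi(\bar x(t))\big(\bar x(t-t')-\bar x(t)\big)\le\Phi(\bar x(t-t'))-\Phi(\bar x(t)).$$

The right side has zero integral over $t\in\mathbb R$. Hence, for every shift $t'$,

$$0\le\int\phi(\bar x(t))\,\bar x(t-t')\,dt\le\int\phi(\bar x)\,\bar x\,dt.$$

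It follows that $\int\phi(\bar x)\mathcal H\bar x\ge(d-h^-)\int\phi(\bar x)\bar x\ge0$. Applying Parseval's identity to the last term of (22), we obtain

$$\ln u_3(t_2)-\ln u_3(t_1)\ \ge\ \Big(\inf_\varpi\operatorname{Re}H(j\varpi)\Big)\int_I\|u_h\|^2dt-O(1).$$

The left side is bounded, so $u_h\in L^2([t_1,\infty))$. Since $\dot u$ is bounded, $u_h\to0$ and $u\to g$.

*Lower hemisphere.* Suppose $u_3\le-\delta$ on $\mathbb R$. Then $x=1+|u_3|\in[1,2]$, so

$$\frac{\mathcal Hx}{|u_3|}\ge d+\frac{d+h^+-2h^-}{|u_3|}\ge2d+h^+-2h^-.$$

The $L^2$ gain of $\mathcal H$ is at most $d+h^++h^-$. Thus (22) gives

$$\ln|u_3(t_2)|-\ln|u_3(t_1)|\le-(d-3h^-)\int_{t_1}^{t_2}\|u_h\|^2dt+O(1).$$

Therefore $u_h\in L^2(\mathbb R)$, and $|u_3|\to1$ as $t\to\pm\infty$. We can now integrate (22) over all of $\mathbb R$, with no truncation error. This gives $0\le-(d-3h^-)\|u_h\|_{L^2}^2$, so $u\equiv-g$. ∎

## Appendix C. Proof of Lemma 3

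Conditions (18) and (19) are unchanged by a change of time unit, so assume $l_1=1$. Put $\lambda=l_2$ and $d=k_1-1$. By (13), we have $0<\lambda\le1/2$, $d>0$ and

$$k_2=\lambda+d+\frac{d^2}2,\qquad k_3=\frac{k_2^2-\lambda^2}{2k_1}>\frac{(k_1^2-1)^2}{8k_1}.$$

The last expression increases for $k_1>1$ and exceeds 8 at $k_1=4.2$. Since (19) says that $k_3\le8$, we get $d<3.2$. Substitution in (16) gives

$$H(s)=d+\frac{d^2}{2}\,\frac{s+\beta}{s^2+s+\lambda},\qquad \beta=1+\frac{d^2/4-\lambda}{1+d}\in(0.5,\,1.61).$$

*The frequency condition.* Direct calculation gives

$$\frac{\operatorname{Re}H(j\varpi)}{d}=\frac{(\lambda-\varpi^2)^2+\big(1-\frac d2(\beta-1)\big)\varpi^2+\frac d2\beta\lambda}{(\lambda-\varpi^2)^2+\varpi^2}.$$

This is positive because $\frac d2(\beta-1)<1.6\cdot0.61<1$. It tends to 1 at infinity, so its infimum is positive.

*The kernel condition.* Let $f$ be the impulse response of $(s+\beta)/(s^2+s+\lambda)$, and let $f^-$ be the $L^1$ norm of its negative part. We must show that $\frac32d\,f^-<1$.

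If $\lambda\le1/4$, the denominator is $(s+s_1)(s+s_2)$ with $0<s_1\le1/2<\beta$. The factorization $\frac1{s+s_2}\big(1+\frac{\beta-s_1}{s+s_1}\big)$ shows that $f\ge0$.

Otherwise, put $\nu=\sqrt{\lambda-1/4}\in(0,1/2]$, $\beta_0=\beta-1/2\in(0,1.11)$ and $\varphi=\arctan(\nu/\beta_0)$. Then

$$f(t)=\nu^{-1}\sqrt{\beta_0^2+\nu^2}\;e^{-t/2}\sin(\nu t+\varphi).$$

Summing the areas of the negative lobes gives

$$f^-=\frac{\sqrt{\beta_0^2+\nu^2}\;e^{-(\pi-\varphi)/(2\nu)}}{(1/4+\nu^2)\big(1-e^{-\pi/(2\nu)}\big)}.$$

For fixed $\beta_0$, this expression increases with $\nu\in(0,1/2]$. Indeed, the exponential in the numerator has logarithmic derivative at least $\pi$, that of $(1/4+\nu^2)^{-1}$ is at least $-2$, and the remaining factors increase. Taking $\nu=1/2$ yields

$$f^-\le\Lambda(\varphi_0):=\frac{e^{\varphi_0}}{(e^\pi-1)\sin\varphi_0},\qquad \varphi_0=\arctan\frac1{2\beta_0}\in(0.42,\,\pi/2).$$

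The function $\Lambda$ decreases up to $\pi/4$ and then increases. Moreover, $\Lambda(0.42)<0.17$ and $\Lambda(\pi/2)<0.22$.

If $d\le3$, then $\frac32df^-<4.5\cdot0.22<1$. If $3<d<3.2$, then $\beta>1$, so $\varphi_0<\pi/4$ and $\frac32df^-<4.8\cdot0.17<1$. ∎

## Appendix D. Proof of Theorem 1

Fix $\mathbf P(0)$. The gains are then functions of time alone, and (11)–(12) do not depend on the motion.

*Step 1: Boundedness.* Let $\bar w=w-m\otimes g$. By (12),

$$\Omega\times w=\Omega\times\bar w+m\otimes K_\tau Cz.$$

In the limit, the last term cancels the difference between the horizontal and vertical gains in (14). Lemma 1 therefore gives

$$\dot{\bar w}=F_lw+(0,g-\gamma)+\Omega\times\bar w+o(1)\rho+O(e^{-\alpha t})\zeta.$$

In the Lyapunov norm of $F_l$, for large $t$,

$$\begin{aligned}
\frac d{dt}\|\bar w\|_M&\le-\alpha\|\bar w\|_M+c+ce^{-\alpha t}\|\zeta\|,\\
\frac d{dt}\|\zeta\|&\le-\lambda_{\min}(P_{\zeta\zeta})\|\zeta\|+ce^{-\alpha t}\|w\|.
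\end{aligned} \tag{23}$$

By Gronwall's inequality, $\|\bar w\|_M+\|\zeta\|$ grows at most linearly. Both coupling terms thus decay exponentially. It follows that $w$ is bounded and $\zeta=O(1/t)$. If $q_0>0$, then $\zeta$ decays exponentially.

*Step 2: Behavior near $E_+$.* In the coordinates $Y=(w,\gamma_h)$, the linearization of (15) at $E_+$ has the Hurwitz characteristic polynomial

$$(s^3+k_1s^2+k_2s+k_3)^2(s^2+l_1s+l_2).$$

The yaw correction in (12) contributes only $O(\|z\|\|Y\|)$ to $\dot Y$. Hence, in a suitable norm, for large $t$ and small $(Y,\zeta)$,

$$\frac d{dt}\|Y\|_*\le-\alpha\|Y\|_*+ce^{-\alpha t}\|\zeta\|. \tag{24}$$

By (23) and (24), the growth rate of $\|Y\|_*+\|\zeta\|$ is at most $ce^{-\alpha t}$, which is integrable. Together with continuous dependence on a finite initial interval, this proves stability. Inequality (24) also shows that a solution with $E_+$ as a limit point converges to it exponentially.

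*Step 3: Limit sets.* The vector field (11)–(12) converges, uniformly on compact sets, to the field with gains (14). The limit set of a bounded solution is therefore nonempty, compact and invariant under the limiting flow [18]. By Step 1, it lies in $\{\zeta=0\}$ and consists of bounded complete solutions of (15).

By Lemmas 2 and 3, each of these solutions has $u\to g$ or $u\equiv-g$. The stable equation for $W$ then shows that it tends to $E_+$ or equals $E_-$. So the limit set either contains $E_+$ or is $\{E_-\}$. In the first case, Step 2 gives convergence at the stated rates.

*Step 4: The exceptional set.* Each horizontal block of the linearization at $E_-$ has characteristic polynomial

$$s^3+(k_1-2k_3/l_2)s^2+(k_2-2l_1k_3/l_2)s-k_3,$$

which has a positive root. Let $J$ be the Jacobian of the limiting field at $(E_-,\zeta=0)$, in local coordinates. Split the space into the unstable and center-stable subspaces of $J$, with components $x_+$ and $x_-$. Choose $\alpha>0$ and an inner product making these subspaces orthogonal, with

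$$\langle x_+,Jx_+\rangle\ge4\alpha\|x_+\|^2,\qquad \langle x_-,Jx_-\rangle\le\alpha\|x_-\|^2.$$

On a small closed ball and for large $t$, the Jacobian of the actual field is within $\alpha$ of $J$. Let $\Delta$ be the difference of two solutions that remain in this ball for $t\ge T$, with $T$ large. Then $Q=\|\Delta_+\|^2-\|\Delta_-\|^2$ satisfies $\dot Q\ge4\alpha Q$. Since $Q$ is bounded, $\Delta_-(T)=0$ implies $\Delta(T)=0$.

The states at time $T$ whose solutions remain in the ball form a closed set. This set meets each translate of the unstable subspace at most once, so it is null by Fubini's theorem. Pull these sets back to time zero by the smooth flow, and take their union over large integers $T$. The result is a null set containing every initial error that leads to $E_-$. ∎

## Appendix E. Proof of Theorem 2

Put $\varepsilon=\sqrt{q_3}=k_3$, which is assumed small. Steps 1–3 treat the clipped tuning. Their constants may depend on $n$, $b$, $L$ and the fixed weights, but not on $\varepsilon$ or on the solution.

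*Step 1: Gain estimates.* Let $\hat z$ and $z^\circ$ be obtained from $(\hat v,\hat p-\hat p_i)$ and $(v,p-p_i)$ as $z$ is obtained from $(\tilde v,r_i)$. Then $\hat z=z+\tilde Rz^\circ$, $\|\hat z\|=\ell$, and $z^\circ$ is bounded. The vector $x=\chi\hat z$ is the projection of $\hat z$ onto the ball of radius $L$. By (7),

$$V(x)=\operatorname{diag}(V_z,0)+\varepsilon^2G_xG_x^\top,\qquad G_x\theta=(x\times\theta,\ g\times\theta),\qquad V_\psi=\varepsilon^2(x\times g,\,0),$$

where $V_z=\operatorname{diag}(q_1I,q_2I,q_0I)\succ0$.

For $y=(y_z,y_\tau)$, we have $(y^\top V(x)y)^{1/2}=\|(V_z^{1/2}y_z,\,\varepsilon G_x^\top y)\|$. Replacing $x$ by $x'$ changes this norm by at most $\varepsilon\|x-x'\|\|y_z\|$. Hence

$$V(x')\preceq e^{c_0\varepsilon\|x-x'\|}\,V(x), \tag{25}$$

where $c_0$ depends only on $V_z$. Let $P^\varepsilon$ be the constant-tuning solution with the same initial value as $P$. By (R1),

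$$e^{-c_0\varepsilon L}P^\varepsilon(t)\preceq P(t)\preceq e^{c_0\varepsilon L}P^\varepsilon(t). \tag{26}$$

Relations (13) give $2k_1\varepsilon=k_2^2-l_2^2\ge l_2k_1(k_1-l_1)$. Thus $k_1-l_1$ and $k_2-l_2$ are $O(\varepsilon)$. Set $S=\operatorname{diag}(I,\varepsilon I_2)$. By (20), the positive-definite limit $\bar P^\varepsilon$ of $P^\varepsilon$ satisfies $\bar P^\varepsilon\preceq cS$. Therefore, for large $t$,

$$P\preceq cS,\qquad -c\varepsilon S\preceq P-\bar P^\varepsilon\preceq c\varepsilon S. \tag{27}$$

A symmetric matrix between $-\delta S$ and $\delta S$ has a $zz$ block of norm at most $\delta$ and a $\tau z$ block of norm at most $\delta\sqrt\varepsilon$. Define $K_0$ by $K_0Cz=(l_1\rho,l_2\rho,\sqrt{q_0}\zeta)$. Then (27) gives

$$K_z=K_0+O(\varepsilon),\qquad K_\tau Cz=\varepsilon\rho_h+O(\varepsilon^{3/2})z. \tag{28}$$

Also, $V\succeq\alpha S^2$ by (25), so $V\succeq\alpha\varepsilon P$. For any solution of $\dot y=(A-KC)y+f$, identity (2) now gives

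$$\frac d{dt}\,y^\top P^{-1}y\le-\alpha\varepsilon\,y^\top P^{-1}y+c\big(\|f_z\|^2+\varepsilon^{-2}\|f_\tau\|^2\big). \tag{29}$$

Taking $f=V_\psi$ shows that, for large $t$,

$$\|P_\psi\|\le c\,\varepsilon^{3/2}. \tag{30}$$

*Step 2: Two alternatives.* The matrix $F_0=F-K_0C$ is Hurwitz and of the form $N\otimes I_3$. Let $m_0=(1/l_2,\,l_1/l_2,\,0,\dots,0)$, so that $F_0(m_0\otimes\xi)+B\xi=0$. Then $\bar z=z-m_0\otimes\xi$ satisfies

$$\dot{\bar z}=F_0\bar z+\Omega\times\bar z+m_0\otimes K_\tau Cz-(K_z-K_0)Cz. \tag{31}$$

Also, $\dot\gamma_3=-\gamma_h^\top K_\tau Cz$ and $\rho_h=-\gamma_h/l_2+O(\|\bar z\|)$. By (28), in the Lyapunov norm of $F_0$,

$$\begin{aligned}
\frac d{dt}\|\bar z\|_M&\le-\alpha\|\bar z\|_M+c\varepsilon\|\xi\|,\\
\dot\gamma_3&\ge\frac\varepsilon{l_2}\|\gamma_h\|^2-c\varepsilon\|\gamma_h\|\big(\|\bar z\|+\sqrt\varepsilon\,\|\xi\|\big).
\end{aligned} \tag{32}$$

Since $\|\xi\|\le2$, eventually $\|\bar z\|\le c\varepsilon$. From then on, $\dot\gamma_3$ has a positive lower bound on the band $\|\gamma_h\|\ge c\sqrt\varepsilon$. So either $\gamma$ eventually stays in the upper hemisphere, or, for all large $t$,

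$$\|\bar z\|\le c\varepsilon,\qquad \|\gamma+g\|\le c\sqrt\varepsilon. \tag{33}$$

In the upper hemisphere, $\|\xi\|^2=2(1-\gamma_3)$ and $\|\gamma_h\|\le\|\xi\|\le\sqrt2\|\gamma_h\|$. There (32) gives

$$\frac d{dt}\big(\|\xi\|+\sqrt\varepsilon\|\bar z\|_M\big)\le-\Big(\frac{\varepsilon}{2l_2}-c\varepsilon^{3/2}\Big)\|\xi\|-\big(\alpha\sqrt\varepsilon-c\varepsilon\big)\|\bar z\|_M.$$

The first alternative thus implies exponential convergence.

*Step 3: The second alternative is exceptional.* Let $\Sigma_T$ be the set of states $(\tilde R,\bar z,P,P_\psi)$ at time $T$ whose solutions satisfy (27), (30) and (33) for all $t\ge T$. It is closed relative to $\{P\succ0\}$.

Fix a horizontal unit vector $e_1$. Suppose that two distinct points of $\Sigma_T$ have the same $(\bar z,P,P_\psi)$, and attitudes related by $\tilde R'=\exp(\vartheta[e_1]_\times)\tilde R$. Write $\Delta$ for differences between their solutions, use the operator norm for rotations, and define

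$$\mathcal N(t)=\max_{[T,t]}\big(\|\Delta\tilde R\|+\|\Delta\bar z\|\big),\qquad \mathcal R(t)=\max_{[T,t]}\|\Delta\tilde R\|.$$

Both are bounded. Since $\gamma$ is close to $-g$, we have $0<\mathcal R(T)\le2\|\Delta\gamma(T)\|$.

On $[T,t]$, both $\Delta z$ and $\Delta x$ are $O(\mathcal N(t))$. By (25), (R1) and (27), we get $\pm\Delta P\preceq c\varepsilon\mathcal NS$. Hence

$$\Delta K_z=O(\varepsilon\mathcal N),\qquad \Delta K_\tau=O(\varepsilon^{3/2}\mathcal N).$$

The difference $\Delta P_\psi$ starts at zero and is driven by $f=\Delta V_\psi-\Delta K\,CP'_\psi$. Here $f_z=O(\varepsilon^2\mathcal N)$ and $f_\tau=O(\varepsilon^3\mathcal N)$. Since $\mathcal N$ is nondecreasing, (29) gives $\Delta P_\psi=O(\varepsilon^{3/2}\mathcal N)$. By (12),

$$\Delta\Omega=\varepsilon\,g\times\Delta\rho+O(\varepsilon^{3/2}\mathcal N).$$

Subtracting the two copies of (31) gives

$$\Delta\dot{\bar z}=F_0\Delta\bar z+\Omega\times\Delta\bar z+O(\varepsilon\mathcal N).$$

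Thus $\Delta\bar z=O(\varepsilon\mathcal N)$ and $\mathcal N\le2\mathcal R$. With $\lambda=\varepsilon/l_2$, it follows that

$$\Delta\Omega=-\lambda\,g\times\Delta\gamma+O(\varepsilon^{3/2}\mathcal R).$$

Now $\Delta\dot\gamma=\Omega\times\Delta\gamma+\Delta\Omega\times\gamma'$. Using (33) and $\Delta\gamma^\top\gamma'=\|\Delta\gamma\|^2/2$, we have

$$(g\times\Delta\gamma)\times\gamma'=(g^\top\gamma')\Delta\gamma-(\Delta\gamma^\top\gamma')g=-\Delta\gamma+O(\sqrt\varepsilon\,\|\Delta\gamma\|).$$

Also, the derivative of $\tilde R^\top\tilde R'$ has norm $\|\Delta\Omega\|$. Therefore $\delta=\|\Delta\gamma\|$ satisfies

$$\dot\delta\ge\lambda\delta-c\varepsilon^{3/2}\mathcal R,\qquad \dot{\mathcal R}\le\lambda\delta+c\varepsilon^{3/2}\mathcal R.$$

While $\mathcal R\le4\delta$, these give $\dot\delta\ge\lambda\delta/2$ and $\dot{\mathcal R}\le3\dot\delta$, hence $\mathcal R\le3\delta$. The inequality $\mathcal R\le4\delta$ therefore persists, and $\delta$ grows exponentially. This contradicts $\delta\le2$.

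So $\Sigma_T$ meets each circle $\vartheta\mapsto(\exp(\vartheta[e_1]_\times)\tilde R,\bar z,P,P_\psi)$ at most once, and it is null by Fubini's theorem. The flow is locally bi-Lipschitz, so the preimage of $\Sigma_T$ at time zero is null. The map from $(\hat X(0),\mathbf P(0))$ to the reduced initial state is a submersion, so null sets have null preimages under it. Taking the union over integers $T$ proves (i).

*Step 4: Removing the clipping.* We bound $\hat z$ independently of $L$, for initial conditions as in (ii). By (11), there is $\delta_0>0$ such that $\|K_z-K_0\|\le\delta_0$ implies

$$\frac d{dt}\|z\|_M\le-\alpha\|z\|_M+c, \tag{34}$$

with constants independent of $L$ and $\varepsilon$.

Let $P^-$ be the constant-tuning solution with $q_3=0$ and $P^-(0)=0$. Let $P^+$ be the one with $q_3=\varepsilon_1^2$, starting from a multiple of the identity that dominates every admissible $P(0)$. If $\varepsilon\le\varepsilon_1$ and $\varepsilon L\le\varepsilon_1$, then (26) and (R1) give

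$$e^{-c_0\varepsilon_1}P^-\preceq P\preceq e^{c_0\varepsilon_1}P^+.$$

The $zz$ block of $P^-$ converges to a matrix whose gain is $K_0$. By (20), the limit of the $zz$ block of $P^+$ differs from this matrix by $O(\varepsilon_1)$. Choose $\varepsilon_1$ small and then $T_1$ large, so that $\|K_z-K_0\|\le\delta_0$ for $t\ge T_1$. Neither choice depends on $L$ or $\varepsilon$.

On $[0,T_1]$, the gain $K_z$ is uniformly bounded, so Gronwall's inequality bounds $z$. After $T_1$, (34) applies. Hence $\|\hat z(t)\|\le L_0$ for all $t$, with $L_0$ independent of $L$ and $\varepsilon$.

Take $L=L_0$. Then take $\varepsilon$ small enough for (i) and for the two inequalities involving $\varepsilon_1$. The clipping is never active, so the clipped and unclipped solutions coincide. This proves (ii). ∎

## Appendix F. Proof of Theorem 3

Appendix A applies, with different weights in the horizontal and vertical chains. The gains converge, $P_{\zeta\zeta}$ has a positive-definite limit, and the limiting subsystem is again (15). The gains $l_1,l_2$ do not depend on $\mu$. The polynomial $k(s)=s^3+k_1s^2+k_2s+k_3$ satisfies

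$$k(s)k(-s)=-s^6+\mu q_1s^4-\mu q_2s^2+\mu^2q_3,$$

so $k_1,k_2,k_3\to0$ as $\mu\to0$.

Put $x=k_3\rho$ and $y=k_3\tilde v$, so that $\Omega=g\times x$ in (15). On compact sets of $(x,y)$, and uniformly in $\gamma$, the equations for $(x,y)$ converge as $\mu\to0$ to

$$\begin{aligned}
\dot x_h&=y_h+x_3x_h, & \dot x_3&=y_3-\|x_h\|^2-l_1x_3,\\
\dot y_h&=y_3x_h, & \dot y_3&=-x_h^\top y_h-l_2x_3.
\end{aligned} \tag{35}$$

Choose the time unit so that $l_2=1$, and write $l=l_1$. System (35) has the circle of equilibria

$$\|x_h\|=1,\qquad x_3=-1/l,\qquad y_h=x_h/l,\qquad y_3=0.$$

At $x_h=(1,0)$, the linearization in $(x_2,y_2)$ has eigenvalues $-1/l$ and $0$. The zero eigenvalue corresponds to the tangent of the circle. The remaining block, in $(x_1,x_3,y_1,y_3)$, is

$$\begin{bmatrix}-1/l&1&1&0\\-2&-l&0&1\\0&0&0&1\\-1/l&-1&-1&0\end{bmatrix},$$

with characteristic polynomial

$$s^4+(l+1/l)s^3+5s^2+(l+4/l)s+2.$$

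Its Routh–Hurwitz condition is $5\kappa>\kappa^2+2$, where $\kappa=(l^2+4)/(l^2+1)$. This holds because $1<\kappa<4$.

System (35) is invariant under rotations about $g$. In the quotient by these rotations, which is smooth near the circle, the circle is an exponentially stable equilibrium. A Lyapunov sublevel set therefore gives a compact neighborhood $\mathcal U$ of the circle on whose boundary (35) points strictly inward. Choose it so that $\|x_h\|$ and $\|y\|$ are bounded away from zero on $\mathcal U$.

Fix $\mu$ small enough that the scaled field (15) also points strictly inward, for every $\gamma$. The limiting field for $\zeta$ points strictly inward on the unit sphere. Since the actual gains converge, the set

$$\{(x,y)\in\mathcal U,\ \|\zeta\|\le1,\ \gamma\in\mathbb S^2\}$$

is forward invariant from some time $T$ on. Along solutions in this set, $\tilde v=y/k_3$ and $\Omega=g\times x+o(1)$ stay bounded away from zero for large $t$.

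Finally, (11) has no finite escape in either time direction on $[0,T]$, so its flow from $0$ to $T$ is a diffeomorphism. The preimage of the interior of the invariant set is the required open set. ∎
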